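# Minimax Regret in Multi-Armed Bandits with Interference via Neighborhood Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits with $N$ units and $k$ treatments, in which the mean reward of a unit is an arbitrary function of the treatments in its graph neighborhood. The best known graph-dependent regret bound pools units with identical neighborhoods, and it can exceed the known lower bounds by a factor $\sqrt{N\log T}$. We give an algorithm that also pools units whose neighborhoods merely overlap. It removes the logarithm from the leading term on every graph and gains a further factor $\sqrt N$ on some graphs. We also prove a lower bound, valid for all $k\ge2$, to which overlapping neighborhoods contribute simultaneously. After a burn-in period, the two bounds show that the worst-case minimax regret over graphs of maximum degree at most $\Delta$ is
$$\Theta\Big(\sqrt{T\,k^{\Delta+1}\min\{1,\ (1+(N-1-\Delta)\ln k)/N\}}\Big)$$
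for all $N$, $\Delta$ and $k$, with universal constants. Almost every $\Delta$-regular graph has this minimax regret, except possibly for $O(\log N)$ values of $\Delta$ next to $N$.

## 1 Introduction

In many sequential experiments, treating one unit changes the outcomes of others. A general model for this assigns one of $k$ treatments to each of $N$ units in every round, and lets the reward of a unit depend arbitrarily on the treatments in its neighborhood in a known *interference graph* $\mathcal G$ (Agarwal et al., 2024).

The strongest graph-dependent guarantee we know in this model is due to Jamshidi, Shahverdikondori and Kiyavash (2025). They split the units into $M$ classes with identical neighborhoods, of sizes $m_j$ and degrees $D_j$. Their algorithm PUCB-I has regret
$$O\Big(\frac{\sqrt{T\log(TN)}}{N}\sum_{j\le M}\sqrt{m_jk^{D_j+1}}\Big).\tag{1}$$
Their lower bounds match (1) up to the logarithm and a factor $\min\{\sqrt M,\chi(\mathcal G^2)\}$, where $\chi(\mathcal G^2)$ is the chromatic number of the squared graph. This factor can be $\sqrt N$. We show that both sides can be improved by factors polynomial in $N$.

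**Contributions.**

- We introduce the algorithm CFTRL-I, whose regret is governed by the best partition of the units into arbitrary clusters (Theorem 3.2). One particular partition gives (1) without the logarithm. Other partitions can be better by a further factor of order $\sqrt N$.
- We prove a graph-dependent lower bound for every $k\ge2$ (Theorem 4.2). It contains the rates of both earlier lower bounds and can exceed them by a factor of order $\sqrt N$.
- We determine the worst-case minimax regret over graphs of maximum degree at most $\Delta$, up to universal constants (Theorem 5.1). It is
$$\mathcal R(\Delta):=\sqrt{T\,k^{\Delta+1}\min\Big\{1,\frac{1+(N-1-\Delta)\ln k}{N}\Big\}}.\tag{2}$$
- We show that $\mathcal R(d)$ is the minimax rate of each pseudorandom $d$-regular graph with $(N-1-d)\ln k\ge100\ln N$ (Theorem 4.6).

We do not prove that our bounds match on every individual graph. Corollary 4.3 bounds the gap that remains.

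**Paper Outline.** Section 2 fixes the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 treats the worst-case graph. Proofs are in Appendix A.

### 1.1 Related Work

Agarwal et al. (2024) obtained regret $\tilde O(\sqrt{TNk^{\Delta+1}})$, which (1) improves. Shahverdikondori et al. (2026) studied the complexity of the offline problem. Wang et al. (2026) obtained near-optimal rates for rewards that are linear in the treatments, and Gleich et al. (2026) considered an unknown network. For the related model of multi-agent bandits on a hypergraph, the bounds of Jin et al. (2024) match up to logarithms when the number of hyperedges is constant.

The problem is also a combinatorial semi-bandit. For bounded rewards, Audibert et al. (2014) give the rate $(T\sum_ik^{d_i+1}/N)^{1/2}$, where $d_i$ is the degree of unit $i$. This already yields the upper half of (2) when the minimum there is of order one. Combes et al. (2015) and Degenne and Perchet (2016) exploit independent noise. Their finite-time bounds carry a confidence parameter of order $\ln T+N\ln\ln T$, so they do not improve on that rate in the worst case.

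Our algorithm builds on optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013), importance weighting around a baseline (Wei and Luo, 2018), and upward-biased estimates (Auer et al., 2002). The factor $f(C)$ below is analogous to the factor $\ln(\text{experts}/\text{arms})$ for bandits with expert advice (Kale, 2014; Chase et al., 2025). Our hard instances borrow the idea of hiding a planted solution in a random constraint satisfaction problem (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009), and we analyze them by a truncated second moment.

## 2 Problem Setup

Let $N,k,T\ge2$, and let $\mathcal G$ be a known graph on $[N]$, not necessarily connected. Unit $i$ has degree $d_i\le\Delta\le N-1$ and closed neighborhood $N(i)$. A *local arm* is a pair $(i,b)$ with $b\in[k]^{N(i)}$, so unit $i$ has $K_i:=k^{d_i+1}$ local arms. An instance gives each local arm a 1-sub-Gaussian reward distribution with mean $\mu_i(b)\in[0,1]$.

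In round $t$ the learner chooses $A_t\in[k]^N$. For each $i$, it observes a fresh draw $Y_{ti}$ from the local arm $(i,A_{t,N(i)})$. Draws are independent across units and rounds. Jamshidi et al. (2025) also use this independence when they pool a class.

We write $\mu_i(u)=\mu_i(u_{N(i)})$ for any assignment $u$ defined on a superset of $N(i)$, and $\mu=\sum_i\mu_i$.

**Definition 2.1 (Regret).** The regret of a policy on an instance is
$$Reg_T:=\frac1N\,\mathbb E\sum_{t\le T}\big(\mu(A^*)-\mu(A_t)\big),\qquad A^*\in\arg\max\mu .$$
The minimax regret $Reg^*_T(\mathcal G)$ is the infimum over policies of the supremum of $Reg_T$ over instances on $\mathcal G$.

Constants in $O$, $\Omega$ and $\Theta$ are universal unless a subscript indicates otherwise. Our matching bounds use the burn-in condition
$$T\ge(\Delta+1)\,k^{\Delta+1}\ln^2(TN).\tag{3}$$
For comparison, it takes $k^{\Delta+1}$ rounds to try each local arm of one unit of degree $\Delta$.

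## 3 Upper Bound

We now describe Clustered Follow-the-Regularized-Leader with Interference (CFTRL-I). It is based on a measure of how far a set of units is from having a common neighborhood.

**Definition 3.1 (Cluster Complexity).** A *cluster* is a nonempty set $C\subseteq[N]$. Put
$$N(C)=\bigcup_{i\in C}N(i),\qquad K(C)=\sum_{i\in C}K_i,$$
$$r(C)=|N(C)|-\min_{i\in C}|N(i)|,\qquad f(C)=1+r(C)\ln k .$$
The *cluster complexity* of $\mathcal G$ is
$$\Psi(\mathcal G):=\min_{\mathcal C}\sum_{C\in\mathcal C}\sqrt{f(C)K(C)},\tag{4}$$
where $\mathcal C$ ranges over the partitions of $[N]$.

**Initialization.** Take a minimizer of (4), and split every cluster with $f(C)>|C|/3$ into singletons. For each resulting cluster, set
$$\kappa_C=\min_{i\in C}K_i,\qquad n_C=\lceil4\ln(TN)+6|N(C)|\ln k\rceil,$$
$$\eta_C=\min\Big\{\frac1{16K(C)},\ \frac15\sqrt{\frac{f(C)}{TK(C)}}\Big\}.$$

**Baselines.** A local arm $(i,b)$ with $i\in C$ is *calibrated* in round $t$ if it was played at least $n_C$ times before that round. Its baseline $h_{ti}(b)$ is then the average of its first $n_C$ rewards. Until then, $h_{ti}(b)=1$. Let $h_t(A)=\sum_ih_{ti}(A_{N(i)})$.

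**Treatment Assignment.** For a distribution $p$ on $[k]^N$ and a partial assignment $u$, let $p(u)$ be the marginal probability of $u$. Define
$$\Phi(p)=\sum_C\frac1{\eta_C}\sum_{u\in[k]^{N(C)}}\psi_C(p(u)),\qquad \psi_C(z)=\int_0^z\ln\frac{\kappa_Cw}{1+\kappa_Cw}\,dw .$$
The function $\psi_C$ is a rescaled negative Bose–Einstein entropy. It has the curvature of the Shannon entropy below $1/\kappa_C$, and that of a log-barrier above it. The learner draws $A_t$ from
$$p_t\in\arg\max_p\Big\{\Big\langle p,\ h_t+\sum_{s<t}\hat\mu_s\Big\rangle-\Phi(p)\Big\}.\tag{5}$$
Since $\psi_C'(0+)=-\infty$, all marginals of $p_t$ that appear in $\Phi$ are positive.

**Reward Estimates.** For each cluster $C$ and each $u\in[k]^{N(C)}$, let
$$\alpha_i=\frac{\mathbb 1\{A_{t,N(i)}=u_{N(i)}\text{ and }(i,u_{N(i)})\text{ is calibrated}\}}{p_t(u_{N(i)})},\qquad \xi=\sum_{i\in C}\alpha_i\big(Y_{ti}-h_{ti}(u_{N(i)})\big),$$
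$$v=\sum_{i\in C}\frac1{p_t(u_{N(i)})},\qquad \ell=\frac1{8\eta_C(1+\kappa_Cp_t(u))}.$$
These quantities depend on $(t,C,u)$. Set
$$g_{tC}(u)=\begin{cases}\min\{\xi,\ell\}+v/\ell&\text{if }v\le\ell^2,\\ \ell&\text{otherwise,}\end{cases}\qquad \hat\mu_t(A)=h_t(A)+\sum_Cg_{tC}(A_{N(C)}).\tag{6}$$

> **Algorithm 1: CFTRL-I**
> 1. Compute the clusters and their parameters.
> 2. For $t=1,\dots,T$: compute $p_t$ by (5), play $A_t\sim p_t$, observe the rewards, form $\hat\mu_t$ by (6), and update the baselines.

**Theorem 3.2 (Clustered Regret Upper Bound).** *If $T\ge k^{\Delta+1}$, then on every instance Algorithm 1 satisfies*
$$Reg_T\le\frac{37\sqrt T}{N}\,\Psi(\mathcal G)+O\Big(\frac{\ln(TN)}N\sum_iK_i\Big).$$
*Under (3), $Reg_T=O(\sqrt T\,\Psi(\mathcal G)/N)$.*

Specific partitions give bounds that are easier to read.

**Corollary 3.3.** *Every graph satisfies*
$$\Psi(\mathcal G)\le\sum_{j\le M}\sqrt{m_jk^{D_j+1}}\qquad\text{and}\qquad\frac{\sqrt T}N\,\Psi(\mathcal G)=O(\mathcal R(\Delta)).$$

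Under (3), Theorem 3.2 therefore improves (1) by a factor of order at least $\sqrt{\log(TN)}$ on every graph.

The gain can be much larger. Remove a perfect matching from the complete graph. All neighborhoods become distinct, and (1) reads $\sqrt{Tk^{N-1}\log(TN)}$. The single cluster $[N]$ has $r=1$, so our bound is $\sqrt{Tk^{N-1}(1+\ln k)/N}$. Since $\ln T\ge(N-1)\ln k$, the two bounds differ by a factor $\Omega(N)$.

We make no efficiency claim for (4) or (5). However, the logarithm alone can be removed with the maximization oracle that PUCB-I uses. It suffices to adapt the MOSS index of Audibert and Bubeck (2009).

**Proposition 3.4.** *Let $T>k^{\Delta+1}$. For class $j$ and a neighborhood assignment played $n\ge1$ times, take as index the empirical mean of the total reward of the class plus $\sqrt{(4m_j/n)\ln^+(T/(nk^{D_j+1}))}$. Take the index $m_j$ if $n=0$. The policy that maximizes the sum of the indices satisfies*
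$$Reg_T\le\frac{17\sqrt T}N\sum_j\sqrt{m_jk^{D_j+1}}+\frac1N\sum_iK_i .$$

Here $\ln^+=\max\{\ln,0\}$. Because $m_jk^{D_j+1}\le T\log_2T$, this bound is never of larger order than (1), even when (3) fails.

## 4 Lower Bounds

Jamshidi et al. (2025) add up the regret of the units in a *doubly-independent set*, that is, a set of units with pairwise disjoint neighborhoods. We want many such sets to contribute at once. To this end, we raise the rewards along one random assignment and hide that assignment among random decoys. The next definition measures how much signal a cluster can hide in this way.

**Definition 4.1 (Masking Number).** A *blocking* of a cluster $C$ is a partition of $C$ into $n$ blocks of equal size such that the units of block $j$ have a common neighborhood $S_j$, and all the $S_j$ have the same size. Put $K=k^{|S_j|}$ and $\lambda=100+8r(C)\ln k/n$.

A *probe* is a nonempty set $J\subseteq[n]$ whose sets $S_j$ are pairwise disjoint. Let the random set $U_J$ contain $S_J=\bigcup_{j\in J}S_j$, and every other node independently with probability $1/k$. Let $X_J$ count the blocks $i\notin J$ with $S_i\subseteq U_J$.

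The *masking number* $\beta(C)$ is the largest real $\beta$ for which some blocking with $1\le\beta\le n$, and some partition of $[n]$ into probes, satisfy
$$\frac{11n}K+\sum_J\ln\mathbb E\,e^{\lambda\min\{X_J,\ \beta+1\}}\le\frac\beta{100}.\tag{7}$$
If there is no such $\beta$, we set $\beta(C)=1$.

**Theorem 4.2 (Clustered Regret Lower Bound).** *Let $T\ge k^{\Delta+1}$, and let $C_1,\dots,C_L$ be clusters whose sets $N(C_l)$ are pairwise disjoint. For every policy there is an instance on $\mathcal G$ with Bernoulli rewards on which*
$$Reg_T\ge\frac{\sqrt T}{500N}\sum_{l\le L}\sqrt{\beta(C_l)K(C_l)}.$$

This has the form of (4), with $\beta$ in place of $f$.

The trivial estimate $\beta\ge1$ already recovers both earlier rates. Singleton clusters give the bound for doubly-independent sets. The cluster $[N]$ gives $\sqrt{TK([N])}/N$, which by Cauchy–Schwarz is at least the rate of the graph-partitioned bound of Jamshidi et al. (2025). That bound required $k=\Omega(\Delta)$.

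**Corollary 4.3.** *Under (3), the worst-case regret of Algorithm 1 on any graph is within a factor $O(\min\{\sqrt M,\ \chi(\mathcal G^2),\ \sqrt{f([N])}\})$ of $Reg_T^*(\mathcal G)$.*

### 4.1 Graphs with Tight Bounds

By Corollary 4.3, Algorithm 1 is optimal up to a constant whenever $M$ or $\Delta$ is bounded. For fixed $k$, the same holds for complements of bounded-degree graphs. To go further we need clusters with large masking number. Well-separated neighborhoods provide them.

**Lemma 4.4.** *Suppose that $C$ has a blocking with $n\ge2$ blocks, and that some $r\ge r(C)$ satisfies $k^{r/8}\ge1200n^2$ and $|S_i\setminus S_j|\ge r/4$ for all $i\ne j$. Then $\beta(C)\ge\min\{n,r\ln k\}/1728$.*

**Definition 4.5 (Pseudorandom Graph).** Let $\gamma\ge1$. A $d$-regular graph is *$\gamma$-pseudorandom* if every adjacency eigenvalue on the orthogonal complement of the all-ones vector has absolute value at most $\gamma\sqrt{\min\{d,N-1-d\}}$.

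**Theorem 4.6 (Minimax Regret of Pseudorandom Graphs).** *Let $\mathcal G$ be $d$-regular and $\gamma$-pseudorandom, with $(N-1-d)\ln k\ge100\ln N$. Under (3) with $\Delta=d$,*
$$Reg^*_T(\mathcal G)=\Theta_\gamma(\mathcal R(d)).$$

With probability tending to one, the nontrivial eigenvalues of a uniformly random $d$-regular graph are $O(\sqrt d)$. This was shown by Cook et al. (2018) for $d=O(N^{2/3})$, and by Tikhomirov and Youssef (2019) for the remaining $d\le N/2$. Taking complements handles $d>N/2$. So Theorem 4.6 applies, with universal constants, to almost every regular graph in its range. For the $O(\log N)$ excluded degrees, Corollary 4.3 leaves a gap of $O(\sqrt{\log N})$.

When $d\le N/2$ the rate is $\sqrt{Tk^{d+1}}$. The earlier lower bounds are smaller by a factor $\Omega(\min\{d,\sqrt N\})$.

## 5 The Worst-Case Interference Graph

We finally ask for the best guarantee in terms of $N$, $\Delta$, $k$ and $T$ alone. This is the form of the bound of Agarwal et al. (2024). Here no range of degrees is excluded.

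**Theorem 5.1 (Worst-Case Minimax Regret).** *For all $k\ge2$, all $1\le\Delta\le N-1$, and all $T$ satisfying (3),*
$$\max_{\mathcal G}Reg_T^*(\mathcal G)=\Theta(\mathcal R(\Delta)),$$
*where the maximum is over all graphs on $N$ nodes with maximum degree at most $\Delta$.*

In particular, the dependence of $f(C)$ on both $r(C)$ and $\ln k$ cannot be improved in general.

## 6 Conclusion

Pooling units with overlapping neighborhoods improves the regret bound on every graph, and by a polynomial factor on some. The resulting bound is optimal up to constants in the worst case for all $N$, $\Delta$ and $k$, and on typical regular graphs. Two questions remain open: the minimax regret of every individual graph, and whether the rate of Theorem 3.2 can be attained with a linear maximization oracle alone.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
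- A. Agarwal, A. Agarwal, L. Masoero and J. Whitehouse. Multi-armed bandits with network interference. *NeurIPS*, 2024.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
- N. Cook, L. Goldstein and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 2018.
- R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.
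- A. Gleich, E. Laber and A. Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
- F. Jamshidi, M. Shahverdikondori and N. Kiyavash. Graph-dependent regret bounds in multi-armed bandits with interference. arXiv:2503.07555, 2025.
- T. Jin, H.-L. Hsu, W. Chang and P. Xu. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. *AAAI*, 2024.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- M. Shahverdikondori, S. Elahi, P. Thiran and N. Kiyavash. Neighborhood-aware graph labeling problem. arXiv:2602.08098, 2026.
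- K. Tikhomirov and P. Youssef. The spectral gap of dense random regular graphs. *Ann. Probab.*, 2019.
- X. Wang, H. Bastani, O. Bastani and Z. Ren. Learning to target with network interference. arXiv:2605.27794, 2026.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

## A Omitted Proofs

### A.1 Proofs of Section 3

We begin with two lemmas about a fixed cluster $C$, and drop the subscript $C$ in them.

**Lemma A.1.** *Let $D(z',z)=\psi(z')-\psi(z)-\psi'(z)(z'-z)$.*

*(a) Every distribution $p$ satisfies $0\le-\sum_u\psi(p(u))\le2f(C)$.*

*(b) If $z>0$, $z'\ge0$ and $y\le1/(4(1+\kappa z))$, then $(z'-z)y-D(z',z)\le2z(1+\kappa z)y^2$.*

*Proof.* (a) Integration gives
$$-\psi(z)=z\ln\Big(1+\frac1{\kappa z}\Big)+\frac{\ln(1+\kappa z)}\kappa .$$
There are $\kappa k^{r(C)}$ values of $u$. By Jensen's inequality, the first terms sum to at most $\ln(1+k^{r(C)})\le f(C)$. The second terms sum to at most $1$.

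(b) On $(0,2z]$ we have $\psi''(w)=1/(w(1+\kappa w))\ge c$, where $c=1/(4z(1+\kappa z))$. For $z'\le2z$, the left side is therefore at most $(z'-z)y-c(z'-z)^2/2\le y^2/(2c)$. The left side is concave in $z'$, and its derivative at $2z$ is at most $y-cz\le0$. Hence the bound also holds for $z'>2z$. ∎

Let $\varepsilon_{ti}(u)=\mu_i(u)-h_{ti}(u_{N(i)})$ if the local arm $(i,u_{N(i)})$ is calibrated in round $t$, and $\varepsilon_{ti}(u)=0$ otherwise. Let $\mathcal E_t$ be the event that $\sum_{i\in C}\varepsilon_{ti}(u)^2\le1$ for all $C$ and $u$. These events decrease in $t$, and $\mathcal E_t$ is determined before round $t$. Write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma A.2.** *We have $\mathbb P(\mathcal E_T^c)\le1/T$. On $\mathcal E_t$, with $\bar\varepsilon=\sum_{i\in C}\varepsilon_{ti}(u)$ and $g=g_{tC}(u)$,*
$$\bar\varepsilon\le\mathbb E_tg\le\bar\varepsilon+2v/\ell,\qquad \mathbb E_tg^2\le6v .$$

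*Proof.* Generate the rewards of every local arm in advance. For fixed $u$, the errors $\varepsilon_i$ of the averages of the first $n_C$ rewards are independent over $i\in C$ and $n_C^{-1/2}$-sub-Gaussian. Hence $\mathbb Ee^{n_C\varepsilon_i^2/4}\le\sqrt2$. By Markov's inequality and a union bound over $u$, cluster $C$ violates $\mathcal E_T$ with probability at most
$$k^{|N(C)|}2^{|C|/2}e^{-n_C/4}\le\frac1{TN}.$$
A union bound over the clusters gives the first claim.

Now work on $\mathcal E_t$. We have $\mathbb E_t\xi=\bar\varepsilon$ and $|\bar\varepsilon|\le\sqrt{|C|}\le\ell$, because $\ell\ge2K(C)/(1+\kappa)\ge|C|$. Given $A_t$, the reward noises are independent and have variance at most one. By Cauchy–Schwarz,
$$\mathbb E_t[\xi^2\mid A_t]\le\sum_i\alpha_i^2+\Big(\sum_i\alpha_i\varepsilon_{ti}(u)\Big)^2\le2\sum_i\alpha_i^2 .$$
Thus $\mathbb E_t\xi^2\le2v$.

Suppose $v\le\ell^2$. Then $0\le\mathbb E_t(\xi-\ell)^+\le\mathbb E_t\xi^2/(4\ell)\le v/\ell$, which gives the bounds on $\mathbb E_tg$. Also $\mathbb E_tg^2\le4v+2v^2/\ell^2\le6v$.

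Suppose $v>\ell^2$. Then $g=\ell$, so $g^2\le v$ and $0\le g-\bar\varepsilon\le2\ell\le2v/\ell$. ∎

**Proof of Theorem 3.2.**

*The partition.* Splitting $C$ replaces its cost in (4) by $\sum_{i\in C}\sqrt{K_i}\le\sqrt{|C|K(C)}$. A cluster that is not split satisfies $|C|/3\ge f(C)\ge\frac23(|C|-\Delta-1)$, since $C\subseteq N(C)$. So the clusters used by the algorithm satisfy
$$\sum_C\sqrt{f(C)K(C)}\le\sqrt3\,\Psi(\mathcal G),\qquad|C|\le2(\Delta+1),\qquad f(C)\le\Delta+1.\tag{8}$$

*A pathwise inequality.* Let $V_t=\max_p\{\langle p,\sum_{s\le t}\hat\mu_s\rangle-\Phi(p)\}$. Lemma A.1(a) gives
$$V_0\le\sum_C\frac{2f(C)}{\eta_C},\qquad V_t\ge\sum_{s\le t}\hat\mu_s(A^*).$$
The objective in (5) has value at most $V_{t-1}+\langle p_t,h_t\rangle$ at $p_t$. By first-order optimality, its value at any $q$ is smaller than its value at $p_t$ by at least $\sum_C\eta_C^{-1}\sum_uD_C(q(u),p_t(u))$. Therefore
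$$V_t\le V_{t-1}+\langle p_t,\hat\mu_t\rangle+\max_q\sum_{C,u}\Big[(q(u)-p_t(u))g_{tC}(u)-\frac{D_C(q(u),p_t(u))}{\eta_C}\Big].$$
We always have $g_{tC}(u)\le2\ell$, so Lemma A.1(b) applies with $y=\eta_Cg_{tC}(u)$. It bounds the maximum by $\sum_{C,u}p_t(u)g_{tC}(u)^2/(4\ell)$. The rounds in which $\mathcal E_t$ holds form an initial segment, and summing over them gives
$$\sum_t\mathbb 1_{\mathcal E_t}\big(\hat\mu_t(A^*)-\langle p_t,\hat\mu_t\rangle\big)\le V_0+\sum_t\mathbb 1_{\mathcal E_t}\sum_{C,u}\frac{p_t(u)g_{tC}(u)^2}{4\ell}.\tag{9}$$

*Taking expectations.* Let $w_t(A)$ be the number of uncalibrated local arms of $A$. On $\mathcal E_t$, Lemma A.2 gives
$$\mu(A)\le\mathbb E_t\hat\mu_t(A)\le\mu(A)+w_t(A)+\sum_C\frac{2v}\ell,$$
where $v$ and $\ell$ are evaluated at $A_{N(C)}$. Moreover, $\sum_tw_t(A_t)\le\sum_Cn_CK(C)$.

For $i\in C$ we have $\sum_up_t(u)/p_t(u_{N(i)})=K_i$ and $\sum_up_t(u)^2/p_t(u_{N(i)})\le1$. So in each round, the bias and the last term of (9) together contribute, for cluster $C$, at most
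$$\sum_up_t(u)\Big(\frac{2v}\ell+\frac{6v}{4\ell}\Big)=28\eta_C\sum_up_t(u)(1+\kappa_Cp_t(u))\,v\le56\eta_CK(C).$$
The rounds in which $\mathcal E_t$ fails cost at most $NT\,\mathbb P(\mathcal E_T^c)\le N$. Hence
$$\begin{aligned}N\,Reg_T&\le N+\sum_C\Big(\frac{2f(C)}{\eta_C}+56\eta_CTK(C)+n_CK(C)\Big)\\&\le N+\sum_C\Big(21.2\sqrt{Tf(C)K(C)}+(32f(C)+n_C)K(C)\Big).\end{aligned}$$
By (8) and $T\ge k^{\Delta+1}$, both $f(C)$ and $|N(C)|\ln k=f(C)-1+\ln\kappa_C$ are $O(\ln T)$. Since $21.2\sqrt3<37$, the first claim follows.

Finally, (8) gives
$$\sum_iK_i\le\sqrt{k^{\Delta+1}}\sum_C\sqrt{|C|K(C)}\le\sqrt{6(\Delta+1)k^{\Delta+1}}\;\Psi(\mathcal G),$$
which proves the second claim. ∎

**Proof of Corollary 3.3.** A class of identical neighborhoods has $f=1$, which gives the first inequality.

For the second, the partition into singletons gives $\Psi\le N\sqrt{k^{\Delta+1}}$. Alternatively, partition by degree. The units of degree $\Delta-l$ form a cluster with
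$$K(C)\le Nk^{\Delta+1-l},\qquad f(C)\le(1+(N-1-\Delta)\ln k)(1+l\ln k).$$
It remains to note that $\sum_{l\ge0}\sqrt{(1+l\ln k)k^{-l}}\le\sqrt2\sum_l2^{-l/4}=O(1)$. ∎

**Proof of Proposition 3.4.** The regret of a round is at most the sum over classes of two terms: the mean minus the index at $A^*$, and the index minus the mean at $A_t$. Fix a class of size $m$ with $K$ neighborhood assignments. Divide its total reward by $\sqrt m$, which makes it 1-sub-Gaussian. Put $\delta=K/T$ and $b_n=\sqrt{(4/n)\ln^+(1/(n\delta))}$.

Let $E_n$ be the error of an empirical mean after $n$ samples. Lemma 9.3 of Lattimore and Szepesvári (2020) states that, for $z>0$,
$$\mathbb P(\exists n\ge1:\ E_n+b_n\le-z)\le15\delta/z^2 .$$
Integrating over $z$, the first terms total at most $2T\sqrt{15\delta}$ in expectation.

For the second terms, first plays cost at most $K\sqrt m$. Each pair of an assignment and a count $n\ge1$ occurs at most once, so the other plays cost at most
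$$T\sqrt\delta+K\sum_{n\ge1}\big(\mathbb E(E_n-\sqrt\delta)^++b_n\big).$$
We have $\mathbb E(E_n-\sqrt\delta)^+\le\sqrt{\pi/(2n)}\,e^{-n\delta/2}$. Comparison with integrals bounds the sum by $(\pi+2\sqrt{2\pi})/\sqrt\delta$. Since $2\sqrt{15}+1+\pi+2\sqrt{2\pi}<17$, multiplying by $\sqrt m$ and summing over classes completes the proof. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.2.** We draw the means in the different clusters from independent priors, and give all other units Bernoulli$(1/2)$ rewards. As the sets $N(C_l)$ are disjoint, $N\,Reg_T$ is the sum of the regrets of the clusters. For one cluster $C$, everything else is independent randomness on which we may condition.

It therefore suffices to give a prior on which every deterministic policy that observes only $C$ has expected regret at least $\sqrt{T\beta(C)K(C)}/500$ in $C$. From now on, assignments are elements of $[k]^{N(C)}$. We use the fact that two Bernoulli laws with means in $[1/2,1/2+\epsilon]$, where $\epsilon\le1/4$, have KL divergence at most $6\epsilon^2$.

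*The case $\beta(C)=1$.* This is a reweighted form of the change-of-measure argument of Jamshidi et al. (2025). Draw $a$ uniformly. Give unit $i$ the mean $1/2+\epsilon_i\mathbb 1\{A_{N(i)}=a_{N(i)}\}$, where $\epsilon_i=K_i/(8\sqrt{TK(C)})\le1/8$.

Let $P_a$ be the law of the history, and $P_0$ its law when all means are $1/2$. On average over $a$,
$$KL(P_0\|P_a)\le6T\sum_i\frac{\epsilon_i^2}{K_i}=\frac3{32}.$$
By Pinsker's inequality, the average total variation distance is below $1/4$. So the learner agrees with $a$ on $N(i)$ in an expected fraction at most $1/K_i+1/4\le3/4$ of the rounds. The regret is at least $\frac T4\sum_i\epsilon_i=\sqrt{TK(C)}/32$.

*The prior for $\beta=\beta(C)>1$.* Fix a blocking, with block size $m$, and probes that satisfy (7). Let $\nu_J$ be the term of probe $J$ in (7), and let $r=r(C)$. Put
$$x=10^{-5}\beta/n,\qquad\epsilon^2=\frac{xK}{mT},\qquad\rho=e^{-\lambda},\qquad\delta=n2^ne^{-25n}.$$

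A *cell* is a pair $\omega=(j,b)$ with $b\in[k]^{S_j}$. We identify an assignment with its set of $n$ cells. A set of *marked* cells defines an instance: a unit of block $j$ has Bernoulli mean $1/2+\epsilon$ if the cell played in block $j$ is marked, and $1/2$ otherwise. We choose the marked set as follows.

1. Let $W_0$ contain each cell independently with probability $\rho$.
2. Call an assignment *heavy* if at least $n/4$ of its cells lie in $W_0$. Delete from $W_0$ all cells of all heavy assignments, and call the result $W_1$.
3. Draw $a^*$ uniformly and independently, and mark $W_1\cup a^*$.

Every assignment has fewer than $n/4$ cells in $W_1$.

*Likelihood ratios.* Reveal the rewards one at a time, and call each revelation a *step*. At any step, let $R_\omega$ be the likelihood ratio of "marked" to "unmarked" for the rewards seen so far from $\omega$. Let $y_\omega$ be the number of these rewards divided by $mT$. Define
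$$\Lambda_\omega=\frac{R_\omega}{1-\rho+\rho R_\omega}\le e^\lambda,\qquad F_\omega=\frac{\ln\Lambda_\omega}\lambda+y_\omega\le2 .$$

Call a cell *free* under a prior if it is marked with probability $\rho$, independently of all other marks. The likelihood of a history factorizes over cells, which gives the following fact.

> **(LR)** Suppose the cells of $B$ are free and those of $B'$ are surely marked. Then $\prod_{\omega\in B}\Lambda_\omega\big/\prod_{\omega\in B'}\Lambda_\omega$ is the density of the law of the history obtained by surely marking $B$ and freeing $B'$. In particular, it is a martingale with mean one.

If $\omega$ is surely marked, then $1/\Lambda_\omega$ is a martingale, and so $F_\omega$ is a submartingale starting at zero.

Let $L_a=\prod_{\omega\in a}\Lambda_\omega$. Let $\tau_a$ be the first step with $L_a\ge e^{\lambda\beta}$, or the last step if there is none. One step multiplies $L_a$ by at most $1+2\epsilon$, so $L_a(\tau_a)\le e^{\lambda(\beta+1)}$.

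**Lemma A.3.** *For a probe $J$, let $a^*_J$ be the set of cells of $a^*$ in the blocks of $J$. Then*
$$\mathbb E\sum_{\omega\in a^*_J}F_\omega(\tau_{a^*})\le\nu_J+|J|\,(324x+229\delta+11/K).$$

*Proof.* Write $u=a_J^*$. Its cells are independent and uniform, because the sets $S_j$, $j\in J$, are disjoint.

*Step 1: undoing the deletions near $u$.* If $|J|=1$, let $B_u$ be the union of all assignments containing $u$. If $|J|\ge2$, let $B_u$ be the set of all cells.

In both cases, at most $nk^{2r}$ assignments meet $B_u$. In the first case this is because each cell lies in exactly $k^r$ assignments. In the second it is because $|N(C)|\le2r$. A fixed assignment is heavy with probability at most $2^n\rho^{n/4}$. So some heavy assignment meets $B_u$ with probability at most $nk^{2r}2^ne^{-\lambda n/4}=\delta$.

Obtain $W^u$ from $W_0$ by deleting only the cells of those heavy assignments that are disjoint from $B_u$. Then $\mathbb P(W^u\ne W_1)\le\delta$, and all cells of $B_u$ are free under $W^u$. For any fixed marked set containing $a^*$, the expectation of $F_\omega(\tau_{a^*})$ lies in $[0,2]$ for each $\omega\in u$. Replacing $W_1$ by $W^u$ therefore changes the left side of the lemma by at most $2\delta|J|$.

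Let $Q_u^0$ and $Q_u$ be the laws of the history under the marked sets $W^u$ and $W^u\cup u$. For an assignment $a\supseteq u$, (LR) shows that the law under $W^u\cup a$ has density $M_a=\prod_{\omega\in a\setminus u}\Lambda_\omega$ with respect to $Q_u$.

Let $Z_u$ be the average of $M_a(\tau_a)$ over $a\supseteq u$, and let $F_u$ be the final value of $\sum_{\omega\in u}F_\omega$. Write $\bar{\mathbb E}$ for expectation over a uniform $u$ and a history drawn from $Q_u$. By the submartingale property under $Q_u$, the modified left side is at most $\bar{\mathbb E}[Z_uF_u]$. Since $\bar{\mathbb E}Z_u=1$, the Donsker–Varadhan and Jensen inequalities give
$$\bar{\mathbb E}[Z_uF_u]\le\bar{\mathbb E}[Z_u\ln Z_u]+\ln\bar{\mathbb E}e^{F_u}\le\ln\bar{\mathbb E}Z_u^2+\ln\bar{\mathbb E}e^{F_u}.\tag{10}$$

*Step 2: the second moment.* Let $a,a'\supseteq u$ share $X$ cells outside $u$, and put $\sigma=\min\{\tau_a,\tau_{a'}\}$. Optional stopping, the bound $\Lambda_\omega\le e^\lambda$ and (LR) give
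$$\mathbb E_{Q_u}[M_a(\tau_a)M_{a'}(\tau_{a'})]=\mathbb E_{Q_u}[M_a(\sigma)M_{a'}(\sigma)]\le e^{\lambda X}\,\mathbb E_{Q_u}\prod_{\omega\in(a\cup a')\setminus u}\Lambda_\omega(\sigma)=e^{\lambda X}.$$
Next, $M_a^2=L_a\cdot\big(M_a/\prod_{\omega\in u}\Lambda_\omega\big)$, and the second factor is a mean-one martingale by (LR). Hence $\mathbb E_{Q_u}M_a(\tau_a)^2\le e^{\lambda(\beta+1)}$. By Cauchy–Schwarz, the product moment above is also at most $e^{\lambda(\beta+1)}$.

For independent uniform $a,a'\supseteq u$, the number $X$ has the law of $X_J$. Thus $\ln\bar{\mathbb E}Z_u^2\le\nu_J$.

*Step 3: the exponential moment.* Put $\theta=1/\lambda\le1/100$. By (LR),
$$\mathbb E_{Q_u}e^{F_u}=\mathbb E_{Q_u^0}\prod_{\omega\in u}\Lambda_\omega^{1+\theta}e^{y_\omega},$$
with final values on the right. For $0<\Lambda\le e^\lambda$ and $0\le y\le1$, we claim that
$$\Lambda^{1+\theta}e^y\le1+(1+\theta)(\Lambda-1)+18(\sqrt\Lambda-1)^2+11y.\tag{11}$$
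To see this, consider $\Lambda^{1+\theta}-1-(1+\theta)(\Lambda-1)$. For $\Lambda\le4$ it is at most $\theta(\Lambda-1)^2$, by concavity of $\Lambda^\theta$. For $\Lambda\ge4$ it is at most $(e-1)\Lambda$. In both cases it is at most $7(\sqrt\Lambda-1)^2$. Moreover,
$$\Lambda^{1+\theta}(e^y-1)\le5\Lambda y\le10y+10(\sqrt\Lambda-1)^2 .$$
This proves (11).

Suppose first that $|J|\ge2$. Then $Q^0_u=Q^0$ does not depend on $u$, and every cell is free under it. For $j\in J$, define the following process, where $\omega$ ranges over the cells of block $j$:
$$G_j=\frac1K\sum_\omega\big[1+(1+\theta)(\Lambda_\omega-1)+18(\Lambda_\omega-1-\ln\Lambda_\omega)\big]+\frac{11}K+108x\Big(1-\sum_\omega y_\omega\Big).$$
Since $(\sqrt\Lambda-1)^2\le\Lambda-1-\ln\Lambda$, inequality (11) shows that $G_j\ge0$. At the last step $\sum_\omega y_\omega=1$, so (11) also shows that $\bar{\mathbb E}e^{F_u}$ is at most the $Q^0$-expectation of the final value of $\prod_jG_j$.

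Consider a step that observes a cell $\omega$ of block $j$. The expected change of $\Lambda_\omega$ is zero. The expected change of $-\ln\Lambda_\omega$ is a Bernoulli KL divergence, at most $6\epsilon^2$. The last term of $G_j$ falls by $108x/(mT)=108\epsilon^2/K$. So $G_j$ is a supermartingale. Each step changes at most one $G_j$, so the product is a supermartingale as well. Therefore
$$\bar{\mathbb E}e^{F_u}\le(1+108x+11/K)^{|J|}.$$

Suppose now that $|J|=1$ and $u=\{\omega\}$. Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $H$ is a metric and $H^2\le\min\{2\,TV,KL\}$. By (11),
$$\mathbb E_{Q_u}e^{F_u}\le1+18H^2(Q^0_u,Q_u)+11\,\mathbb E_{Q_u^0}y_\omega .$$
Let $P^0$ and $P_u$ be the laws under the marked sets $W_1$ and $W_1\cup u$. They are within total variation $\delta$ of $Q_u^0$ and $Q_u$, respectively. Convexity of KL and the chain rule give $KL(P^0\|P_u)\le6xK\,\mathbb E_{P^0}y_\omega$.

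The law $P^0$ does not depend on $u$, so $\mathbb E_{P^0}y_\omega$ averages to $1/K$. Thus $H^2(Q_u^0,Q_u)$ averages to at most $3(2\delta+6x+2\delta)$, and
$$\bar{\mathbb E}e^{F_u}\le1+324x+227\delta+11/K .$$

In both cases, substituting into (10) and adding the $2\delta|J|$ from Step 1 proves the lemma. ∎

*Conclusion of the proof of Theorem 4.2.* Write $L=L_{a^*}(\tau_{a^*})$ and $Y=\sum_{\omega\in a^*}y_\omega(\tau_{a^*})$. Sum Lemma A.3 over the probes. Using (7), $xn=10^{-5}\beta$ and $n\delta<10^{-10}$, we get
$$\mathbb E[\lambda^{-1}\ln L+Y]\le\beta/50 .$$
Let $\mathcal H=\{L\ge e^{\lambda\beta}\}$. Then $\ln L\ge\lambda\beta\mathbb 1_{\mathcal H}-1/L$, and $\mathbb E[1/L]=1$ by (LR). Hence
$$\beta\,\mathbb P(\mathcal H)+\mathbb EY\le\beta/50+1/100\le0.03\beta .$$
Outside $\mathcal H$, the time $\tau_{a^*}$ is the last step. Since $\beta\le n$,
$$\frac1T\,\mathbb E\sum_t|A_t\cap a^*|\le n\,\mathbb P(\mathcal H)+\mathbb EY\le0.03n .$$
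The assignment $a^*$ has $n$ marked cells, while $A_t$ has at most $n/4+|A_t\cap a^*|$. As $K(C)=nmK$, the expected regret in $C$ is at least
$$0.72\,nm\epsilon T=0.72\sqrt{10^{-5}\,T\beta K(C)}\ge\sqrt{T\beta K(C)}/500 .\qquad∎$$

**Proof of Corollary 4.3.** Corollary 3.3, Cauchy–Schwarz and the one-cluster partition give $\Psi\le\sqrt{\min\{M,f([N])\}\,K([N])}$. Compare this with Theorem 4.2 for the cluster $[N]$.

We also have $\Psi\le\sum_i\sqrt{K_i}$, and some color class of $\mathcal G^2$ carries at least a $1/\chi(\mathcal G^2)$ fraction of this sum. Apply Theorem 4.2 to the singletons of that class. ∎

**Proof of Lemma 4.4.** Let $\beta=\min\{n,r\ln k\}/1728$. We may assume $\beta\ge1$. Then $\lambda(\beta+1)\le2\lambda\beta\le(r\ln k)/8$.

Use singleton probes. By a union bound, $\mathbb P(X_J\ge1)\le nk^{-r/4}$, so each probe contributes at most $nk^{-r/8}$ to (7). Since $K\ge k^{r/4}$, the left side of (7) is at most $12n^2k^{-r/8}\le1/100$. ∎

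**Proof of Theorem 4.6.** The upper bound follows from Theorem 3.2 and Corollary 3.3.

For the lower bound, let $d_0$ be a sufficiently large constant depending only on $\gamma$. If $d\le d_0$, a greedy choice gives at least $N/(d_0^2+1)$ units with disjoint neighborhoods, and Theorem 4.2 gives $\Omega_\gamma(\sqrt{Tk^{d+1}})$. So assume $d>d_0$, and put $r=N-1-d$.

Consider a $\bar d$-regular graph with open neighborhoods $\Gamma(i)$ and nontrivial eigenvalues at most $\vartheta$ in absolute value. Applying its adjacency matrix to the centered indicator of a set $W$ gives
$$\sum_i\big(|\Gamma(i)\cap W|-\bar d|W|/N\big)^2\le\vartheta^2|W|.\tag{12}$$

Use (12) for $\mathcal G$ if $d<r$, and for its complement otherwise. Then $\bar d=\min\{d,r\}\le N/2$ and $\vartheta\le2\gamma\sqrt{\bar d}$. Taking $W=\Gamma(j)$ shows that at most $144\gamma^2$ nodes $i$ have $|\Gamma(i)\cap\Gamma(j)|>2\bar d/3$. A greedy choice now gives a cluster $C$ of $n\ge N/(144\gamma^2)$ units such that $|\Gamma(i)\setminus\Gamma(j)|\ge\bar d/3$ for distinct $i,j\in C$. We use blocks of size one.

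*Case $d\ge r$.* Here $N(i)\setminus N(j)=\Gamma(j)\setminus\Gamma(i)$ has at least $r/3$ elements, and $r(C)\le r$. The hypothesis $r\ln k\ge100\ln N$ gives $k^{r/8}\ge1200N^2$. Lemma 4.4 yields $\beta(C)=\Omega_\gamma(\min\{N,r\ln k\})$, and Theorem 4.2 gives the claim.

*Case $d<r$.* Here $|N(i)\setminus N(j)|\ge d/3-1\ge d/4$ and $\lambda\le1300\gamma^2\ln k$. We verify (7) for $\beta=N/(2\cdot10^6\gamma^2)$, which lies in $[1,n]$.

Greedily partition $C$ into at most $d^4+1$ probes, each consisting of units at pairwise distance at least five. Fix a probe $J$. For $i\in C\setminus J$, the set $N(i)$ meets at most one $N(j)$ with $j\in J$. So $S_i'=N(i)\setminus N(J)$ has at least $d/4$ elements.

Start from $W=\emptyset$. As long as some $S_i'\subseteq U_J$ has at least $d/8$ elements outside $W$, add it to $W$. Let $\zeta$ be the number of sets added. Then $|W|\le2d\zeta$, and a union bound gives
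$$\mathbb P(\zeta\ge z)\le\binom nzk^{-zd/8}.$$
When the process stops, every unit counted by $X_J$ has at least $d/8-1\ge d/10$ neighbors in $W$. There are two possibilities.

- If $|W|\le N/20$, then (12) with $\vartheta=\gamma\sqrt d$ gives $X_J\le400\gamma^2|W|/d\le800\gamma^2\zeta$. Since $d>d_0$, it follows that $\lambda X_J\le(\zeta d\ln k)/16$.
- If $|W|>N/20$, then $\zeta d>N/40$. So $\lambda(\beta+1)\le2\lambda\beta\le(N\ln k)/640\le(\zeta d\ln k)/16$.

Consequently,
$$\mathbb Ee^{\lambda\min\{X_J,\beta+1\}}\le\mathbb Ek^{\zeta d/16}\le\sum_z\binom nzk^{-zd/16}\le\exp(n2^{-d/16}).$$
The left side of (7) is thus at most $N\big(11\cdot2^{-d}+(d^4+1)2^{-d/16}\big)$. This is below $\beta/100$ for $d>d_0$. Theorem 4.2 now gives $Reg_T^*=\Omega_\gamma(\sqrt{Tk^{d+1}})$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** The upper bound follows from Theorem 3.2 and Corollary 3.3. For the lower bound, put
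$$r=\min\{N-1-\Delta,\lfloor\Delta/100\rfloor\},\qquad q=\lceil(\Delta+1)/2\rceil,$$
$$z=\Delta+1+r-q,\qquad n=\lfloor\min\{q/8,r\ln k\}\rfloor .$$

A *gadget* consists of a clique on $q$ nodes and an independent set $V$ of $z$ further nodes. Each clique node is joined to all of $V$ except an omitted set of $r$ nodes. Clique nodes have degree $\Delta$, and nodes of $V$ have degree at most $q\le\Delta$.

We claim that the omitted sets can be chosen so that some cluster $C$ of at least $q/2$ clique nodes has $\beta(C)=\Omega(1+n)$. If $n$ is below a fixed universal constant, this follows from $\beta\ge1$.

Otherwise $r\ge1$ and $z\ge q\ge50r$. Let $t=\lfloor r/2\rfloor+1$. The fraction of $r$-subsets of $V$ that share at least $t$ points with a given one is at most
$$\binom rt\Big(\frac rz\Big)^t\le\Big(\frac{8t}z\Big)^t\le\frac8z .$$
The last step holds because $(8t/z)^t$ decreases on $1\le t\le z/(8e)$. A greedy choice therefore gives at least $z/8\ge n$ subsets of size $r$ whose pairwise intersections have size at most $r/2$.

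Form $n$ blocks of $\lfloor q/n\rfloor$ clique nodes, and let each block omit a different one of these subsets. Leftover clique nodes omit arbitrary sets. Let $C$ be the union of the blocks. Then $r(C)\le r$, $|S_i\setminus S_j|\ge r/2$, and $k^{r/8}\ge e^{n/8}\ge1200n^2$. Lemma 4.4 gives $\beta(C)\ge n/1728$, which proves the claim.

Let $\mathcal G$ consist of $\lfloor N/(\Delta+1+r)\rfloor=\Omega(N/q)$ disjoint gadgets, together with isolated nodes. Theorem 4.2 gives
$$Reg_T^*(\mathcal G)=\Omega\Big(\sqrt{Tk^{\Delta+1}(1+n)/q}\Big).$$
If $r=N-1-\Delta$, then $(1+n)/q=\Omega(\min\{1,(1+r\ln k)/N\})$. Otherwise $r=\lfloor\Delta/100\rfloor$ and $(1+n)/q=\Omega(1)$. In both cases the bound is $\Omega(\mathcal R(\Delta))$. ∎
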